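# MINIMAX RATES FOR CONDITIONAL MEANS UNIFORMLY OVER BRACKETING CLASSES

Claude

*Autonomous unpublished manuscript*

This paper finds the worst-case minimax rate, logarithms included, for estimating $\mathbf E[\alpha(Y)|\lambda(X)=u]$ uniformly over $u\in[0,1]$, $\alpha\in\mathcal A$, and $\lambda\in\Lambda$. The class $\mathcal A$ has a finite $\mathcal L_p$ bracketing integral, $p>2$, or an entropy of order $\varepsilon^{-a}$, $a<2$, and its envelope has a bounded conditional $p$th moment. The class $\Lambda$ has polynomial bracketing numbers and nondegenerate index densities. The conditional means have smoothness $d$, and the conditional density of $Y$ is $s$-Hölder in the index with an envelope-integrable coefficient. Under the integral condition the rate is $n^{-d/(2d+1+2/p)}$. For envelopes bounded away from zero, it improves to Stone's rate if and only if $p\ge 2+2/s$. A series estimator with clipped responses attains these rates. An example shows that the rate in Song (2008, Thm. 1L(ii)) fails when the density condition there is read as a condition on $Y$.

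## 1. INTRODUCTION

This paper asks what uniformity over a space of responses costs in nonparametric regression. Song (2008) studied series estimators of $\mathbf E[\alpha(Y)|\lambda(X)=u]$ uniformly over $(\alpha,\lambda)\in\mathcal A\times\Lambda$, with a view to semiparametric estimation and testing. His Theorem 1L(ii) states that, when $\Lambda$ is small and nondegenerate, a finite $\mathcal L_p$ bracketing integral for $\mathcal A$ with any $p>2$ preserves the rate that de Jong (2002) obtained for one regression function. That rate is slower than the optimal rate $(\log n/n)^{d/(2d+1)}$ of Stone (1982), so one might hope to improve the theorem up to Stone's rate.

We show that this is impossible and find the exact limit. Brackets are measured under the marginal law of $Y$, whereas the information about a conditional mean comes from a short interval of index values. A bracket of small marginal size can be concentrated on that interval. Hölder continuity of the conditional density restricts this concentration only in part. As a result, $\mathcal A$ can act like a fractional number of extra regressors.

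Theorem 1 computes this number under Assumptions 1–4 below. Its upper bound holds for all classes, and its matching lower bound holds for one explicit class. Theorem 2 treats conditional probabilities of planar sets with $\beta$-smooth boundaries, under uniform marginals. These sets form a Donsker class for every $\beta>1$. Stone's rate holds for $\beta>1+1/d$, but for $1<\beta<1+1/d$ the minimax rate is $n^{-d\beta/((d+1)(\beta+1))}$. This yields a counterexample to Song's Theorem 1L(ii), subject to a reading of his density condition that we explain after Assumption 3.

For a single regression function, the bounds of Newey (1997) and de Jong (2002) have been improved to Stone's rate by Cattaneo and Farrell (2013), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Chen and Christensen (2015). Einmahl and Mason (2000, 2005) obtained the corresponding stochastic error for kernel estimators over VC-type classes, whose entropy bounds hold under every law. Polonik and Yao (2002) studied set-indexed conditional empirical processes with brackets measured under the conditional law. Neither setting involves a passage from marginal to conditional entropy. Escanciano (2020) stated a kernel rate under marginal bracketing conditions, with no cost for the class of responses.¹

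Minimax rates for conditional distributions were derived by Li, Neykov, and Balakrishnan (2022) and Tang and Yang (2025). These authors assume smoothness of the conditional density in the response and average the loss over the covariate. To our knowledge, no minimax rate in the sup norm was available under marginal bracketing conditions.

Section 2 gives the assumptions and two examples. Section 3 defines the estimator and states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. Definitions

We observe $n$ independent copies of $(Y,X)$, with law $\mathbf P$. Let $\mathcal A$ and $\Lambda$ be pointwise measurable classes of real functions of $Y$ and of $X$, respectively. Probabilities are outer probabilities where needed. The target and the loss are

$$g_{\alpha,\lambda}(u)\triangleq\mathbf E[\alpha(Y)|\lambda(X)=u],\qquad \|\hat g-g\|\triangleq\sup_{(\alpha,\lambda)\in\mathcal A\times\Lambda}\ \sup_{u\in[0,1]}|\hat g_{\alpha,\lambda}(u)-g_{\alpha,\lambda}(u)|.$$

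We write $g(\mathbf P)$ when the law matters. The bracketing number $N_{[]}(\varepsilon,\mathcal A,\|\cdot\|_p)$ is the least number of brackets of $\mathcal L_p(\mathbf P)$ width at most $\varepsilon$ that cover $\mathcal A$. For $d>0$, let $m$ be the largest integer strictly below $d$, and for a function $\gamma$ on $[0,1]$ put

$$\|\gamma\|_{(d)}\triangleq\max_{j\le m}\|\gamma^{(j)}\|_\infty+\sup_{u\ne v}\frac{|\gamma^{(m)}(u)-\gamma^{(m)}(v)|}{|u-v|^{d-m}}.$$

Fix $p>2$, $a\in(0,2]$, $s\in(0,1]$, $d\ge s$, $\iota\in\{0,1\}$, and $M\ge2$. Let $p'\triangleq p/(p-1)$ and $x_+\triangleq x\vee0$.

**Assumption 1.**

(a) $\mathcal A$ has an envelope $F\ge\iota$ with $\mathbf E[F(Y)^p|X]\le M$.

(b) Let $H(\varepsilon)\triangleq\log N_{[]}(\varepsilon,\mathcal A,\|\cdot\|_p)$. If $a<2$, then $H(\varepsilon)\le M\varepsilon^{-a}$ on $(0,1]$. If $a=2$, then $\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon\le M$.

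Thus $a=2$ and $\iota=0$ give Song's Assumption 1(b), with a bound on its constants.

**Assumption 2.** $N_{[]}(\varepsilon,\Lambda,\|\cdot\|_2)\le(M/\varepsilon)^M$ on $(0,1]$. Each $\lambda(X)$ has a Lebesgue density that is at most $M$ on $\mathbf R$ and at least $1/M$ on $[0,1]$.

Polynomial bracketing numbers follow from the conditions on $\Lambda$ in Song's Theorem 1L(ii). The density bounds take the place of his eigenvalue truncation.

**Assumption 3.** For each $\lambda\in\Lambda$, the law of $Y$ given $\lambda(X)=u\in[0,1]$ has a density $f_\lambda(y|u)$ with respect to a $\sigma$-finite measure $\nu_\lambda$, and

$$|f_\lambda(y|u)-f_\lambda(y|v)|\le\varphi_\lambda(y)|u-v|^s,\qquad \int F\varphi_\lambda\,d\nu_\lambda\le M.$$

Song states his Assumption 3 for the conditional density of the pair $(Y,X)$. Taken literally, this excludes every continuously distributed index, because the conditional laws then live on uncountably many disjoint level sets and have no common $\sigma$-finite dominating measure. We therefore impose the condition on $Y$. His proof of Theorem 1L uses the condition only to compare different members of $\Lambda$, and $\Lambda$ is a singleton in all our lower bounds.

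The choice $\iota=1$ forces $\varphi_\lambda$ itself to be integrable. It covers classes of indicators with $F=1$.

**Assumption 4.** $\|g_{\alpha,\lambda}\|_{(d)}\le M$ for all $(\alpha,\lambda)\in\mathcal A\times\Lambda$.

Assumption 3 already makes $g_{\alpha,\lambda}$ $s$-Hölder, so nothing is lost by taking $d\ge s$. Let $\mathcal P(\mathcal A,F,\Lambda)$ be the set of laws that satisfy Assumptions 1–4.

### 2.2. Examples

In both examples $X$ is scalar and $\Lambda=\{\mathrm{id}\}$.

*2.2.1. Outcomes by Category.* Let $Y=(Y_1,Y_2)$ consist of an outcome and an integer label, and define

$$\mathcal A^*\triangleq\{y_11\{y_2\in S\}:S\subset\{1,2,\dots\}\text{ finite}\},\qquad F^*(y)\triangleq\iota\vee|y_1|.$$

The targets are the contributions of groups of categories to the conditional mean of the outcome. Subsets of the integers are a classical test case for bracketing conditions (Durst and Dudley, 1981).

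*2.2.2. Sets with Smooth Boundaries.* Let $Y\in[0,1]^2$ and, for $\beta>1$, define

$$\mathcal A_\beta\triangleq\{1\{y_2\le\xi(y_1)\}:\|\xi'\|_{(\beta-1)}\le1\}.$$

Let $\mathcal Q$ be the set of laws under which $X$ is uniform on $[0,1]$, $Y$ is uniform on $[0,1]^2$, and Assumptions 3 and 4 hold for $\mathcal A_\beta$ with $F=1$, $s=d\wedge1$, and Lebesgue measure as $\nu_\lambda$. Under these laws $H(\varepsilon)\le C\varepsilon^{-p/\beta}$, so the bracketing integral is finite for $2<p<2\beta$.

## 3. MINIMAX RATES OF UNIFORM CONVERGENCE

Partition $[0,1]$ into $K$ intervals of equal length, called cells. For a cell $I$ with left endpoint $u_I$, define

$$q_I(u)\triangleq(1,v,\dots,v^m)'\,1\{u\in I\},\qquad v=K(u-u_I).$$

Let $T\triangleq K^d$ and $\alpha^T\triangleq(\alpha\wedge T)\vee(-T)$. With $\mathbf P_n$ the empirical measure and $(\cdot)^-$ the Moore–Penrose inverse, the estimator is

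$$\hat g_{\alpha,\lambda}(u)\triangleq q_I(u)'\big(\mathbf P_n[q_I(\lambda)q_I(\lambda)']\big)^-\,\mathbf P_n[q_I(\lambda)\alpha^T],\qquad u\in I.\tag{1}$$

This is the piecewise polynomial series estimator applied to clipped responses. For uniformly bounded classes the clipping is eventually inactive.

We say that an estimator *attains* the rate $r_n$ over a set of laws $\mathcal P$ if, for some $C$ and all large $n$,

$$\sup_{\mathbf P\in\mathcal P}\mathbf P\{\|\hat g-g\|>Cr_n\}\le2/n.$$

We call $r_n$ a *lower bound* over $\mathcal P$ if, for some $c>0$ and all large $n$,

$$\inf_{\tilde g}\sup_{\mathbf P\in\mathcal P}\mathbf P\{\|\tilde g-g\|\ge cr_n\}\ge c,$$

where the infimum runs over all estimators.

### 3.1. Rates under $\mathcal L_p$ Bracketing

For $b\in(0,2]$, define the continuous, increasing, piecewise linear function

$$\kappa(b)\triangleq\frac bp-s\times\begin{cases}(p-2)/(p-1)&\text{if }b\le p',\\ 2-b&\text{if }b>p'\text{ and }\iota=0,\\ 1-b/p&\text{if }b>p'\text{ and }\iota=1.\end{cases}\tag{2}$$

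Write $\kappa\triangleq\kappa(a)$. Call the parameters *critical* if $a<2$ and either $\kappa=0$, or $\kappa>0$ and $a=p'$. Put

$$r_n\triangleq\Big(\frac{\ell_n}n\Big)^{d/(2d+1+\kappa_+)},\qquad \ell_n\triangleq\begin{cases}(\log n)^{1+a/p}&\text{if critical},\\ \log n&\text{if not critical and }\kappa\le0,\\ 1&\text{if not critical and }\kappa>0.\end{cases}\tag{3}$$

**THEOREM 1.**

*(i) For every $\mathcal A$, $F$, and $\Lambda$, the estimator (1) with $K=\lceil r_n^{-1/d}\rceil$ attains $r_n$ over $\mathcal P(\mathcal A,F,\Lambda)$. The constants depend only on $(a,p,s,d,M)$.*

*(ii) If $M$ exceeds a constant depending only on $(a,p,s,d)$, then $r_n$ is a lower bound over $\mathcal P(\mathcal A^*,F^*,\{\mathrm{id}\})$.*

The exponent in (3) is that of a regression on $1+\kappa_+$ covariates. Setting $a=2$ gives the best rate that a finite bracketing integral can guarantee.

**COROLLARY 1.** *Let $a=2$ and let $M$ be as in Theorem 1(ii). Under Assumptions 1–4, the minimax rate in the worst case over $(\mathcal A,F,\Lambda)$ is as follows.*

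*(i) If $\iota=0$, it is $n^{-d/(2d+1+2/p)}$.*

*(ii) If $\iota=1$, it is $(\log n/n)^{d/(2d+1)}$ when $p\ge2+2/s$, and $n^{-d/(2d+1-s+2(1+s)/p)}$ when $p<2+2/s$.*

For Lipschitz conditional densities and $F\ge1$, the threshold is $p=4$. It concerns the norm in which brackets are measured: the laws used for the lower bounds in Corollary 1 have $|Y_1|\le1$, so heavy tails play no role.

As $p\downarrow2$, the stochastic error $(K^{1+\kappa(2)}/n)^{1/2}$ approaches $K/\sqrt n$. This is the stochastic term for splines in Newey (1997) and, up to an arbitrarily small power of $K$, in Song's Theorem 1L(i) with a single index. Its exponent is loose for one regression function, but it cannot be lowered for bracketing classes by an amount independent of $p>2$.

### 3.2. Rates for Sets with Smooth Boundaries

**THEOREM 2.** *Let $d>0$ and $\beta>1$ with $\beta\neq1+1/d$, and let $M$ exceed a constant depending only on $(d,\beta)$. Define*

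$$\rho_n\triangleq\begin{cases}n^{-\frac d{d+1}\cdot\frac\beta{\beta+1}}&\text{if }\beta<1+1/d,\\ (\log n/n)^{d/(2d+1)}&\text{if }\beta>1+1/d.\end{cases}$$

*For the class $\mathcal A_\beta$, the rate $\rho_n$ is a lower bound over $\mathcal Q$. The estimator (1) with $K=\lceil\rho_n^{-1/d}\rceil$ attains it.*

A minimax lower bound lets the law change with $n$, whereas an $O_P$ statement concerns one law. The next result is an individual lower bound in the spirit of Antos, Györfi, and Kohler (2000).

**COROLLARY 2.** *In the setting of Theorem 2, let $\beta<1+1/d$. For every sequence of estimators $\tilde g_n$ and every positive sequence $\rho_n'=o(\rho_n)$, there is a fixed $\mathbf P\in\mathcal Q$ under which $\|\tilde g_n-g\|$ is not $O_P(\rho_n')$.*

To compare this with Song (2008), take $d=2$, $\beta=6/5$, and $p=11/5$. Use cubic B-splines on uniform knots, scaled by $\sqrt K$, with $K\asymp n^{1/4}$. In his notation, take $c_K=1/\log K$ and $\sigma$ small. Then $\zeta_{0,K}\asymp\sqrt K$, the eigenvalues of the Gram matrix are bounded away from zero, and the approximation error is $O(K^{-2})$. His growth conditions hold because

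$$n^{-1/2}K^{1+3\sigma/2}\log K\to0\qquad\text{and}\qquad n^{2-p}K^{\sigma p}(\log n)^{p-1}\to0.$$

With his Assumption 3 read as ours, his Theorem 1L(ii) gives the rate $n^{-3/8}(\log n)^{3/2}$ under every $\mathbf P\in\mathcal Q$. Here $\rho_n=n^{-4/11}$ and $4/11<3/8$. By Corollary 2, no estimator has that property. The same applies to his Theorem 1U(ii).²

## 4. CONCLUSION

A finite bracketing integral suffices for a uniform central limit theorem, but it does not make uniformity free in nonparametric regression. Under Assumptions 1–4, the exact worst-case cost is given by (2) and (3), and a series estimator is rate optimal. We have not treated index classes with larger entropy, degenerate indices, or a data-driven choice of $K$. The exact rate at $\beta=1+1/d$ in Theorem 2 is also left open.

## NOTES

1. For twice differentiable targets, Theorem 2.1 of Escanciano (2020) gives the rate $n^{-2/5}$. Corollary 2 with $d=2$ and $\beta=6/5$ also rules out this rate.

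2. The difficulty in Song's proof follows his display (A.4). The basis is divided by a power of $\lambda_{\max}(\Omega)$, and the smallest eigenvalue of the new Gram matrix is then bounded below using $\lambda_{\max}(\Omega)\ge C_1$. That step needs an upper bound on $\lambda_{\max}(\Omega)$.

## APPENDIX: Mathematical Proofs

The positive constants $c$ and $C$ depend only on the fixed parameters and may change from line to line. The sample size is always taken large.

For $\lambda\in\Lambda$ and a cell $I$, put $L(y)\triangleq K\,\mathbf P\{\lambda(X)\in I|Y=y\}$ and

$$\|\gamma\|_L^2\triangleq\mathbf E[\gamma(Y)^2L(Y)]=K\,\mathbf E[\gamma(Y)^21\{\lambda(X)\in I\}].$$

The upper bounds are governed by the local entropy integral

$$\mathcal J_K\triangleq\sup_{\lambda,I}\int_0^\infty\sqrt{\log N_{[]}(t,\mathcal A,\|\cdot\|_L)}\,dt.$$

For the lower bounds, fix an even, infinitely differentiable $\phi:\mathbf R\to[0,1]$ that is supported in $[-1/2,1/2]$, is nonincreasing on $[0,\infty)$, and has $\phi(0)=1$. Let $\psi(t)\triangleq t\phi(t)$. For $0<w\le1$, write $\phi_w(x)\triangleq\phi((x-1/2)/w)$, and define $\psi_w$ in the same way. Then $\int\phi_w\le w$, $\int\psi_w=0$, $|\psi_w|\le\phi_w$, and $\phi_h\le\phi_w$ for $h\le w$. By scaling,

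$$w^s|\phi_w(x)-\phi_w(x')|\le C|x-x'|^s,\qquad\|w^d\phi_w\|_{(d)}\le C,\tag{A.1}$$

and the same bounds hold for $\psi_w$. Finally, $\mathrm{Hel}^2(\mathbf P,\mathbf P')\triangleq\int(\sqrt{d\mathbf P}-\sqrt{d\mathbf P'})^2$.

### A.1. Proofs of the Main Results

**Proof of Theorem 1(i).** By Lemma A2 and (3), $\mathcal J_K^2+\log n\le CK^{\kappa_+}\ell_n$. Also $K^{2d+1+\kappa_+}\ell_n\le Cn$. Lemma A3 gives the result. ∎

**Proof of Theorem 1(ii).** Let $X$ be uniform on $[0,1]$ and put $h\triangleq r_n^{1/d}$, so that

$$nh^{2d+1}=\ell_nh^{-\kappa_+}.\tag{A.2}$$

Suppose first that $\ell_n=\log n$. Here the argument is the standard one for Stone's bound. Let $N=\lfloor1/h\rfloor$. For $1\le k\le N$, let $\mathbf P_k$ give $Y=(\pm1,1)$ the conditional probabilities

$$\tfrac12\{1\pm c_1h^d\psi(x/h-k+1/2)\},$$

and let $\mathbf P_0$ give both points probability $1/2$. These laws satisfy Assumptions 1–4 by (A.1), because two brackets of width zero cover $\mathcal A^*$. Their targets are at least $c_1h^d\|\psi\|_\infty$ apart. The Kullback–Leibler divergences satisfy

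$$n\,\mathrm{KL}(\mathbf P_k,\mathbf P_0)\le c_1^2nh^{2d+1}\le(\log N)/10$$

when $c_1$ is small. By Theorem 2.5 of Tsybakov (2009), under one of these laws any estimator errs by at least half the separation with probability at least $c$.

In all remaining cases $\kappa\ge0$. Define $A(w)\triangleq w^{-s/(p-1)}$ if $a\le p'$, and $A(w)\triangleq\iota\vee w^s$ if $a>p'$. Substitution in each line of (2) gives

$$A(w)^{1-a/p'}\,w^{s-a(1+s)/p}=w^{-\kappa}.\tag{A.3}$$

We use $J$ blocks of categories. Block $j=1,\dots,J$ has a window $w_j$ and an amplitude $A_j$, chosen as follows.

| Case | $J$ | $w_j$ | $A_j$ |
|---|---|---|---|
| not critical, $\kappa>0$ | $1$ | $h$ | $A(h)$ |
| critical, $\kappa=0$ | $\lfloor\log_2(1/h)\rfloor$ | $2^{-j}$ | $A(2^{-j})$ |
| critical, $\kappa>0$ | $\lfloor s\log_2(1/h)\rfloor$ | $h$ | $(2^{-j}h^{-s})^{1/(p-1)}$ |

Define $\varepsilon_j^p\triangleq A_j^{p-1}w_j^{1+s}/J$ and $N_j\triangleq\lceil\varepsilon_j^{-a}\rceil$. In every row,

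$$h\le w_j\le1,\qquad\iota\vee w_j^s\le A_j\le w_j^{-s/(p-1)},\qquad\varepsilon_j\le1,\qquad\varepsilon_{j+1}^p\le\varepsilon_j^p/2.\tag{A.4}$$

Take disjoint sets $S_j$ of positive integers with $|S_j|=N_j$. For signs $\theta=(\theta_k)$ indexed by their union, define

$$\mathbf P_\theta\{Y=(\pm A_j,k)\,|\,X=x\}\triangleq\frac{w_j^s\phi_{w_j}(x)\pm\theta_kh^d\phi_h(x)}{2JA_jN_j},\qquad k\in S_j,\tag{A.5}$$

and put the remaining mass at $(0,0)$. The numbers in (A.5) are nonnegative because $h^d\le w_j^s$ and $\phi_h\le\phi_{w_j}$. Their sum is at most $\sum_jw_j^s/(JA_j)\le1$. The target corresponding to a set $S$ is

$$g_S(x)=\phi_h(x)\sum_{k\in S}\theta_kv_k,\qquad v_k\triangleq\frac{h^d}{JN_j}\quad(k\in S_j),\tag{A.6}$$

where labels outside the blocks contribute zero. Since $\sum_kv_k=h^d=r_n$, Lemma A4 completes the proof once we show the following.

(A) Every $\mathbf P_\theta$ satisfies Assumptions 1–4.

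(B) $\|g(\mathbf P_\theta)-g(\mathbf P_{\theta'})\|\ge\sum_{k:\theta_k\ne\theta_k'}v_k$.

(C) $\mathrm{Hel}^2(\mathbf P_\theta,\mathbf P_{\theta'})\le C/n$ when $\theta$ and $\theta'$ differ in one coordinate.

**Proof of (A).** Assumption 2 is immediate, and Assumption 4 follows from (A.1) and (A.6). By (A.4),

$$\mathbf E[F^*(Y)^p|X]\le1+\sum_jA_j^{p-1}w_j^s/J\le2.$$

For Assumption 3 use counting measure. By (A.1) we may take $\varphi(\pm A_j,k)=C/(JA_jN_j)$. At these points $F^*=A_j$, so together they contribute $2C$ to $\int F^*\varphi$. At the origin take $\varphi=2C\sum_j1/(JA_j)$. If $\iota=0$, then $F^*(0,0)=0$. If $\iota=1$, then $A_j\ge1$ and the contribution is at most $2C$.

It remains to bound the entropy. From (A.5), $\mathbf E[|Y_1|^p1\{Y_2\in S_j\}]\le\varepsilon_j^p$. Given $\varepsilon$, call block $j$ large if $2\varepsilon_j^p>\varepsilon^p$. Form a bracket by specifying $S$ on the large blocks and using the bounds $y_1\wedge0$ and $y_1\vee0$ at all other labels. Its width is at most $\varepsilon$, by the last inequality of (A.4). Hence

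$$H(\varepsilon)\le\sum_{j\text{ large}}N_j\le2\sum_{j\text{ large}}\varepsilon_j^{-a}\le C\varepsilon^{-a}.$$

If $a=2$, then $J=1$ and $H$ vanishes above $2\varepsilon_1$. Thus $\int_0^1\sqrt H\le2\varepsilon_1\sqrt{N_1}\le3$. ∎

**Proof of (B).** Evaluate (A.6) at $x=1/2$ for $S=\{k:\theta_k>\theta'_k\}$ and for $S=\{k:\theta_k<\theta'_k\}$. The two absolute differences add up to $2\sum_{k:\theta_k\ne\theta'_k}v_k$. ∎

**Proof of (C).** Let the differing coordinate lie in $S_j$. For $0\le v\le u$ with $u>0$, we have $(\sqrt{u+v}-\sqrt{u-v})^2\le2v^2/u$. Applying this to (A.5) and using $\phi_h\le\phi_{w_j}$ gives

$$\mathrm{Hel}^2(\mathbf P_\theta,\mathbf P_{\theta'})\le\frac{2h^{2d+1}}{JA_jw_j^sN_j}.$$

By the definition of $N_j$,

$$JA_jw_j^sN_j\ge J^{1+a/p}A_j^{1-a/p'}w_j^{s-a(1+s)/p}=J^{1+a/p}h^{-\kappa}.$$

The equality follows from (A.3). In the second row of the table it uses $\kappa=0$. In the third row it uses $a=p'$, which makes the power of $A_j$ zero. Since $\ell_n\le CJ^{1+a/p}$ in every row, (A.2) gives the claim. ∎

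**Proof of Corollary 1.** Parameters with $a=2$ are never critical, and $2>p'$. Formula (2) gives $\kappa=2/p$ for $\iota=0$ and $\kappa=2(1+s)/p-s$ for $\iota=1$. Apply Theorem 1. ∎

**Proof of Theorem 2.** *Upper bound.* Every member of $\mathcal A_\beta$ arises from a boundary with $\|\xi\|_\infty\le3$. For $\varepsilon\le1$, these boundaries contain a sup norm $\varepsilon/2$-net $\{\xi_i\}$ with at most $\exp(C\varepsilon^{-1/\beta})$ elements (van der Vaart and Wellner, 1996, Thm. 2.7.1). The functions $\xi_i\pm\varepsilon/2$ define covering brackets whose endpoints belong to $\mathcal A_\beta$.

Let $\Delta$ be the difference of the endpoints of one bracket, and put $\gamma(x)\triangleq\mathbf E[\Delta(Y)|X=x]$. Then $\gamma\ge0$, $\int_0^1\gamma\le\varepsilon$, and $\|\gamma\|_{(d)}\le2M$. On any interval of length $w\le1$, $\gamma$ is within $Cw^d$ of a polynomial of degree at most $m$. The maximum modulus of such a polynomial is at most $C$ times its mean modulus on the interval. Therefore $\|\gamma\|_\infty\le C(\varepsilon/w+w^d)$. Taking $w=\varepsilon^{1/(d+1)}$ and using $\Delta^2=\Delta$, we obtain

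$$\|\Delta\|_L^2=K\int_I\gamma\le C\min\{\varepsilon^{d/(d+1)},K\varepsilon\}.$$

Summing over $\varepsilon=2^{-j}$ gives

$$\mathcal J_K\le C\sum_{j\ge0}2^{j/(2\beta)}\min\{2^{-jd/(d+1)},K2^{-j}\}^{1/2}.$$

If $\beta>1+1/d$, the sum is bounded. If $1<\beta<1+1/d$, its terms decay geometrically on both sides of $2^j=K^{d+1}$, so $\mathcal J_K^2\le CK^{(d+1)/\beta-d}$. In both cases $K^{2d+1}(\mathcal J_K^2+\log n)\le Cn$, and Lemma A3 applies with $F=1$.

*Lower bound.* For $\beta>1+1/d$, repeat the first argument in the proof of Theorem 1(ii) with the set $\{y_2\le1/2\}$ and the conditional densities

$$1+c_1h^d\psi(x/h-k+1/2)\,\mathrm{sgn}(1/2-y_2),\qquad h=\rho_n^{1/d}.$$

Both marginals are uniform because $\int\psi=0$.

Now let $\beta<1+1/d$. We use small caps along a boundary, as in Dudley (1982) and Korostelev and Tsybakov (1993), and concentrate part of their mass on a short interval of values of $X$. Put $N=\lceil n^{1/(\beta+1)}\rceil$ and $h=N^{-\beta/(d+1)}$, so that $h^d\asymp\rho_n$. For small $c_1\le1/2$, the boundaries

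$$\xi_S(t)\triangleq\tfrac12+c_1N^{-\beta}\sum_{k\in S}\phi(Nt-k+1/2),\qquad S\subset\{1,\dots,N\},$$

define members of $\mathcal A_\beta$. Let $B_k^+\triangleq\{y:1/2<y_2\le\xi_{\{k\}}(y_1)\}$, and let $B_k^-$ be its reflection in the line $y_2=1/2$. These $2N$ caps are disjoint, and each has area $\mu=c_1N^{-\beta-1}\int\phi$. Their union $B$ has area $|B|=2N\mu$. Put $\tau\triangleq|B|/(2h)\asymp h^d$ and

$$f_\theta(y|x)\triangleq1+\tau\Big(\phi_h(x)-\int\phi_h\Big)\Big(\frac{1_B(y)}{|B|}-1\Big)+\frac{\tau\psi_h(x)}{|B|}\sum_k\theta_k(1_{B_k^+}-1_{B_k^-})(y).$$

Both perturbations integrate to zero in $x$ and in $y$. Since $|\psi_h|\le\phi_h$ and $\tau\int\phi_h\le|B|/2$, we have $f_\theta\ge1/2-\tau>0$. Thus $f_\theta$ defines a law $\mathbf P_\theta$ with uniform marginals.

By (A.1), Assumption 3 holds with $\varphi=C(1+1_B/|B|)$. The conditional probability of any Borel set equals a constant plus $\tau(e_1\phi_h+e_2\psi_h)$ with $|e_1|,|e_2|\le1$, which gives Assumption 4. Hence $\mathbf P_\theta\in\mathcal Q$.

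If $\theta$ and $\theta'$ differ only at $k$, their densities agree outside $\{Y\in B_k^+\cup B_k^-\}$. This event has probability $2\mu$ under both laws, so $\mathrm{Hel}^2\le4\mu\le4/n$. The target for $\xi_S$ equals a term free of $\theta$ minus

$$\frac{\tau\psi_h(x)}{2N}\sum_{k\notin S}\theta_k.$$

As in the proof of (B), the separation condition of Lemma A4 holds with $v_k=\tau\|\psi\|_\infty/(2N)$. Since $\sum_kv_k\asymp\rho_n$, that lemma finishes the proof. ∎

**Proof of Corollary 2.** The set $\mathcal Q$ is closed under countable mixtures. The map $\mathbf P\mapsto g(\mathbf P)$ is affine on it, because the law of $X$ is fixed. Put $\delta_n\triangleq(\rho_n'\rho_n)^{1/2}$ and let $\mathbf P^{(0)}$ be uniform on $[0,1]^3$. We construct

$$\mathbf P^{(l)}=(1-t_l)\mathbf P^{(l-1)}+t_l\mathbf Q_l$$

and increasing sample sizes $n_l$ by induction.

Suppose that $\mathbf P^{(l-1)}$ and $t_l\in(0,1)$ have been chosen. Given a sample from an unknown $\mathbf Q\in\mathcal Q$, replace each observation independently, with probability $1-t_l$, by a draw from $\mathbf P^{(l-1)}$. Apply $\tilde g_n$ to the new sample and report

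$$\{\tilde g_n-(1-t_l)g(\mathbf P^{(l-1)})\}/t_l.$$

This is a randomized estimator of $g(\mathbf Q)$. The lower bound just proved applies to it, with a constant $c_0$ independent of $l$, because Lemma A4 allows randomization. Since $\delta_n=o(\rho_n)$, we can choose $n_l$ with $2\delta_{n_l}\le c_0t_l\rho_{n_l}$, and then $\mathbf Q_l\in\mathcal Q$ such that

$$\mathbf P^{(l)}\{\|\tilde g_{n_l}-g(\mathbf P^{(l)})\|\ge2\delta_{n_l}\}\ge c_0.$$

Put $\eta_l\triangleq\delta_{n_l}\wedge\{c_0/(2n_l)\}$. We take $t_1=1/2$ and $t_i=2^{-i}\min_{l<i}\eta_l$ for $i>1$, so that $\sum_{i>l}t_i\le\eta_l$.

The laws $\mathbf P^{(l)}$ converge in total variation to a countable mixture $\mathbf P\in\mathcal Q$. The total variation distance between $\mathbf P$ and $\mathbf P^{(l)}$ is at most $\eta_l$, and $\|g(\mathbf P)-g(\mathbf P^{(l)})\|\le\eta_l$. Therefore

$$\mathbf P\{\|\tilde g_{n_l}-g(\mathbf P)\|\ge\delta_{n_l}\}\ge c_0-n_l\eta_l\ge c_0/2$$

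for every $l$. The conclusion follows because $\delta_n/\rho_n'\to\infty$. ∎

### A.2. Auxiliary Results

The first lemma converts smoothness of the conditional density into integrability of $L$.

**LEMMA A1.** *Under Assumptions 1(a), 2, and 3, for every $\lambda$, every cell $I$, and every $b\in(0,2]$,*

$$\|F^{2-b}L\|_{p/(p-b)}\le CK^{\kappa(b)_+}.$$

**Proof.** We have $0\le L\le K$, $\mathbf E[L]\le M$, and $\mathbf E[F^pL]\le M^2$. We first show that

$$\mathbf E[FL^{1+s}]\le C.\tag{A.7}$$

Drop the subscript $\lambda$ and put $f^*(y)\triangleq\sup_{u\in[0,1]}f(y|u)$ and $\bar f(y)\triangleq\int_0^1f(y|u)\,du$. The law of $Y$ dominates the measure $M^{-1}\bar f\,d\nu$, and the measure $K\mathbf P\{Y\in\cdot\,,\lambda(X)\in I\}$ is at most $Mf^*d\nu$. Hence $L\bar f\le M^2f^*$ $\nu$-almost everywhere, and

$$\mathbf E[FL^{1+s}]\le M\int FL^sf^*\,d\nu\le C\int_{\{Ff^*>0\}}Ff^*\,(f^*/\bar f)^s\,d\nu.$$

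On the domain of the last integral, $\varphi$ is finite almost everywhere. By Assumption 3, $f(y|u)\ge f^*/2$ within distance $(f^*/(2\varphi))^{1/s}$ of a maximizer. Thus

$$\bar f\ge\tfrac12f^*\min\{1,(f^*/(2\varphi))^{1/s}\}.$$

Also $f^*\le\bar f+\varphi$. Together these give $f^*(f^*/\bar f)^s\le2f^*+4\varphi\le2\bar f+6\varphi$. Since $\int F\bar f\,d\nu\le M\,\mathbf E[F]$ and $\int F\varphi\,d\nu\le M$, (A.7) follows.

By Hölder's inequality, the set of pairs $(x,z)$ with $\mathbf E[F^xL^z]\le C$ is convex. It contains $(0,1)$, $(p,1)$, and $(1,1+s)$. If $\iota=1$, it also contains $(0,1+s)$. For $0\le x\le p$ it therefore contains every $(x,z)$ with $1\le z\le1+st$, where

$$t\triangleq\begin{cases}(p-x)/(p-1)&\text{if }x\ge1,\\ x\vee\iota&\text{if }x<1.\end{cases}$$

Take $z=(1-b/p)^{-1}$ and $x=(2-b)z\in[0,2)$. Since $L\le K$,

$$\|F^{2-b}L\|_z=(\mathbf E[F^xL^z])^{1/z}\le CK^{(z-1-st)_+/z}.$$

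Now $x\ge1$ exactly when $b\le p'$. Moreover $(z-1)/z=b/p$, $(p-x)/z=p-2$, and $x/z=2-b$. Hence $(z-1-st)/z=\kappa(b)$. ∎

**LEMMA A2.** *Under Assumptions 1–3 and for $K\ge2$, $\mathcal J_K^2\le CK^{\kappa_+}$ if the parameters are not critical, and $\mathcal J_K^2\le CK^{\kappa_+}(\log K)^{1+a/p}$ if they are.*

**Proof.** Fix $\lambda$ and $I$. For $j\ge0$ define

$$\omega_j\triangleq\sup\{\|\Delta\|_L:0\le\Delta\le2F,\ \|\Delta\|_p\le2^{-j}\}.$$

Since $\Delta^2\le\Delta^b(2F)^{2-b}$, Hölder's inequality and Lemma A1 give

$$\omega_j^2\le C2^{-jb}K^{\kappa(b)_+},\qquad0<b\le2.\tag{A.8}$$

In particular $\omega_j\downarrow0$. Brackets for $\mathcal A$ can be taken inside $[-F,F]$, so $\log N_{[]}(t,\mathcal A,\|\cdot\|_L)\le H(2^{-j})$ for $t\ge\omega_j$. One bracket suffices for $t\ge2\|F\|_L$, and $\|F\|_L\le C$. Therefore

$$\int_0^\infty\sqrt{\log N_{[]}(t,\mathcal A,\|\cdot\|_L)}\,dt\le C+\sum_{j\ge0}\omega_j\sqrt{H(2^{-j-1})}.\tag{A.9}$$

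If $a=2$, the result follows from (A.8) with $b=2$ and from $\sum_j2^{-j}\sqrt{H(2^{-j-1})}\le4\int_0^1\sqrt H$.

Let $a<2$. The sum in (A.9) is at most $C\sum_jz_j$, where $z_j\triangleq2^{ja/2}\omega_j$. The function $b\mapsto\kappa(b)_+$ is convex and piecewise linear. Let $\sigma_-\le\sigma_+$ be its left and right slopes at $a$. They are equal unless the parameters are critical. Applying (A.8) with $b=a\pm\eta$, for a small fixed $\eta>0$, yields

$$z_j^2\le CK^{\kappa_+}\min\{(2^jK^{-\sigma_-})^\eta,\ (2^{-j}K^{\sigma_+})^\eta\}.$$

The indices outside $\mathcal N\triangleq\{j\ge0:K^{\sigma_-}\le2^j\le K^{\sigma_+}\}$ thus contribute at most $CK^{\kappa_+/2}$ to $\sum_jz_j$. The cardinality $J$ of $\mathcal N$ is at most $1+(\sigma_+-\sigma_-)\log_2K$.

Suppose $J\ge1$. To obtain the exact power of the logarithm, we bound the remaining terms jointly. For $j\in\mathcal N$, take any $\Delta_j$ admissible in the definition of $\omega_j$, and put $D\triangleq\max_{j\in\mathcal N}2^j\Delta_j$. Then $\|D\|_p^p\le J$. Because $0<a<2$, we have pointwise

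$$\sum_{j\in\mathcal N}2^{ja}\Delta_j^2\le\sum_{j\in\mathbf Z}2^{ja}\min\{2F,2^{-j}D\}^2\le CD^aF^{2-a}.$$

Multiply by $L$, take expectations, and apply Hölder's inequality and Lemma A1. Taking suprema over the $\Delta_j$ gives $\sum_{j\in\mathcal N}z_j^2\le CJ^{a/p}K^{\kappa_+}$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{j\in\mathcal N}z_j\Big)^2\le CJ^{1+a/p}K^{\kappa_+}.$$

This proves both claims. ∎

The next proof uses two published inequalities. Let $\mathcal F$ be a pointwise measurable class whose members satisfy $|\gamma|\le T$ and $\mathbf E\gamma^2<\delta^2$. Put

$$W\triangleq\sup_{\gamma\in\mathcal F}|(\mathbf P_n-\mathbf P)\gamma|,\qquad G\triangleq\int_0^\delta\sqrt{1+\log N_{[]}(t,\mathcal F,\|\cdot\|_2)}\,dt.$$

Lemma 3.4.2 of van der Vaart and Wellner (1996) gives

$$\mathbf EW\le C\{G/\sqrt n+TG^2/(\delta^2n)\}.\tag{A.10}$$

Talagrand's inequality (see Bousquet, 2002) gives, with probability at least $1-e^{-t}$,

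$$W\le C\{\mathbf EW+\delta\sqrt{t/n}+Tt/n\}.\tag{A.11}$$

**LEMMA A3.** *Suppose that Assumptions 1(a), 2, and 4 hold, that $K\to\infty$, and that $V\triangleq\mathcal J_K^2+\log n$ satisfies $K^{2d+1}V\le Cn$. Then, for large $n$, the estimator (1) satisfies $\|\hat g-g\|\le CK^{-d}$ with probability at least $1-2/n$.*

**Proof.** Let $\chi$ range over the $(2m+1)K$ functions $\{K(u-u_I)\}^i1\{u\in I\}$, $0\le i\le2m$. Define

$$Z\triangleq K\sup_{\alpha\in\mathcal A\cup\{1\}}\ \sup_{\lambda,\chi}\big|(\mathbf P_n-\mathbf P)[\alpha^T\chi(\lambda)]\big|.$$

We claim that, with probability at least $1-2/n$,

$$Z\le C\{\sqrt{KV/n}+TKV/n\}\le CK^{-d}.\tag{A.12}$$

The second inequality follows from $T=K^d$ and the hypothesis.

Fix $\lambda$ and $\chi$. The functions $\alpha^T\chi(\lambda)$ are bounded by $T$ and have second moments below $\delta^2=C/K$. Clipping is monotone and 1-Lipschitz, and $0\le\chi\le1_I$. A bracket for $\mathcal A$ of $\|\cdot\|_L$ width $t$ therefore yields a bracket for these functions of $\mathcal L_2$ width at most $t/\sqrt K$. Hence $G\le C\sqrt{V/K}$.

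Cover $\Lambda$ by at most $(Mn^4)^M$ brackets $[\lambda_j^-,\lambda_j^+]$ of width at most $n^{-4}$, and choose $\lambda_j\in\Lambda$ in each. Apply (A.10) and (A.11) with $t=C\log n$, and take a union bound over the pairs $(\lambda_j,\chi)$. This proves (A.12) with $\lambda$ restricted to $\{\lambda_j\}$, with probability at least $1-1/n$.

Let $E_j$ be the set of $x$ at which $\lambda_j^+-\lambda_j^->n^{-2}$ or $\lambda_j$ lies within $n^{-2}$ of an endpoint of a cell. By Markov's inequality and Assumption 2,

$$\mathbf P(E_j)\le n^{-4}+2M(K+1)n^{-2}\le C/n.$$

For every $\lambda$ in the $j$th bracket,

$$|\chi(\lambda)-\chi(\lambda_j)|\le2mKn^{-2}+1_{E_j}.$$

The binomial variable $n\mathbf P_n(E_j)$ has a bounded mean, so $\mathbf E\exp\{n\mathbf P_n(E_j)\}\le C$. Hence $\max_j\mathbf P_n(E_j)\le C\log n/n$ with probability at least $1-1/n$. On this event, replacing $\lambda$ by $\lambda_j$ changes $Z$ by at most $CTK\log n/n$. This proves (A.12).

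Now work on the event (A.12), and fix $\alpha$, $\lambda$, and $I$. By Assumption 2, the smallest eigenvalue of $K\mathbf E[q_I(\lambda)q_I(\lambda)']$ is at least $c$. By (A.12), the same holds for $\hat Q\triangleq K\mathbf P_n[q_I(\lambda)q_I(\lambda)']$ with a smaller $c$. Taylor's theorem gives a vector $\pi$ with bounded entries such that $|g_{\alpha,\lambda}-q_I'\pi|\le CK^{-d}$ on $I$. For $u\in I$,

$$\hat g_{\alpha,\lambda}(u)-q_I(u)'\pi=q_I(u)'\hat Q^{-1}\,K\mathbf P_n\big[q_I(\lambda)\{\alpha^T-q_I(\lambda)'\pi\}\big].$$

The last vector differs from its expectation by at most $CZ$. Its expectation is

$$K\mathbf E\big[q_I(\lambda)\{g_{\alpha,\lambda}(\lambda)-q_I(\lambda)'\pi\}\big]+K\mathbf E\big[q_I(\lambda)(\alpha^T-\alpha)\big].$$

Both terms are $O(K^{-d})$, the second because $|\alpha^T-\alpha|\le F^p/T$. All these bounds are uniform in $\alpha$, $\lambda$, and $I$. ∎

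The last lemma is a weighted form of Assouad's lemma (cf. Tsybakov, 2009, Thm. 2.12).

**LEMMA A4.** *Let $\mathbf P_\theta$ be laws indexed by finite sign vectors, and let $v_k>0$ have sum $v$. Suppose that*

$$\|g(\mathbf P_\theta)-g(\mathbf P_{\theta'})\|\ge D(\theta,\theta')\triangleq\sum_{k:\theta_k\ne\theta_k'}v_k$$

*for all $\theta,\theta'$, and that $\mathrm{Hel}^2(\mathbf P_\theta,\mathbf P_{\theta'})\le C_1/n\le1$ when they differ in one coordinate. Then for every estimator $\tilde g$, possibly randomized,*

$$\max_\theta\mathbf P_\theta\{\|\tilde g-g(\mathbf P_\theta)\|\ge cv\}\ge c,$$

*where $c>0$ depends only on $C_1$.*

**Proof.** Let $\hat\theta$ minimize $\|\tilde g-g(\mathbf P_\theta)\|$ over $\theta$. By the triangle inequality, $D(\hat\theta,\theta)\le2\|\tilde g-g(\mathbf P_\theta)\|$.

By Le Cam's inequality, the two error probabilities of any test between neighboring laws sum to at least $\frac12(1-C_1/(2n))^{2n}$. This is at least $2c_2$ for some $c_2>0$ depending only on $C_1$. Averaging over $\theta$ and summing over $k$ with weights $v_k$ shows that $\mathbf E_\theta D(\hat\theta,\theta)\ge c_2v$ for some $\theta$. Since $D\le v$, it follows that $\mathbf P_\theta\{D(\hat\theta,\theta)\ge c_2v/2\}\ge c_2/2$. Take $c=c_2/4$. ∎
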